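# Tight bounds on the number of linear programs for the pooling problem with one pool

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boland, Kalinowski and Rigterink reduce the pooling problem with one pool, $m$ inputs, $n$ outputs and $q$ qualities to a number of linear programs that has degree $m-1$ in both $n$ and $q$. We determine the price of removing $q$ from this bound. If $m\ge5$ and $n/m$ exceeds a constant, a deterministic algorithm that accesses the quality bounds only through linear programs needs $2^{\Omega(\sqrt{mn\log(2n/m)})}$ of them. We give an algorithm that matches this exponent, up to a factor polynomial in the length of the numbers. Unless FPT = W[1], the order of the exponent is optimal for all algorithms whose remaining running time is a fixed polynomial.

**Keywords** Pooling problem · Computational complexity · Lower bounds

## 1 Introduction, motivation and problem definition

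In the pooling problem, introduced by Haverly [10], raw materials are mixed in pools and sold at outputs that impose quality requirements. With a single pool, the problem becomes a linear program once the outputs to be served are chosen. Boland, Kalinowski and Rigterink [4] showed that $\sum_{i<m}\binom qi n^i$ choices suffice.

A linear program handles all $q$ qualities at once, so one may hope to remove $q$ from this count. Without input capacities, Helly's theorem does so and leaves $n^{O(m)}$ linear programs (Remark 2). We show that one binding input capacity changes the answer. For fixed $m\ge5$, the number of linear programs becomes $2^{\Theta(\sqrt{n\log n})}$, in the model defined below and for numbers of polynomial length.

We write $[n]=\{1,\dots,n\}$ and take logarithms to base two. Input $i\in[m]$ has capacity $u_i$, unit cost $c_i$ and quality values $\lambda_{ik}$, $k\in[q]$. The pool has capacity $U$. Output $j\in[n]$ has capacity $C_j$, unit price $p_j$ and quality bounds $\mu_{jk}$. All flow passes through the pool. The data are rational, each number has encoding length at most $\beta$, and the instance has length $L$. Put

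$$t(x)=\sum_i x_i,\qquad c(x)=\sum_i c_ix_i,\qquad X=\{x:\ 0\le x_i\le u_i,\ t(x)\le U\},$$

$$K_j=\Big\{x\in X:\ \sum_i\lambda_{ik}x_i\le\mu_{jk}\,t(x)\ \text{ for all }k\Big\},\qquad K_J=X\cap\bigcap_{j\in J}K_j .$$

The problem is to maximize the profit $\sum_jp_jy_j-c(x)$ subject to

$$0\le y_j\le C_j,\qquad \sum_jy_j=t(x),\qquad x\in K_{\{j\,:\,y_j>0\}}.$$

We call $\{j:y_j>0\}$ the *support* of a solution. The linear program $\mathrm{LP}(J)$ replaces the last condition by $x\in K_J$ and $y_j=0$ for $j\notin J$. Its value is $\mathrm{val}(J)$, and $\mathrm{OPT}=\max_J\mathrm{val}(J)$. We also write $T(J)=\sum_{j\in J}C_j$ and $W(J)=\sum_{j\in J}p_jC_j$.

An *LP-algorithm* is a deterministic algorithm that receives $\beta$ and all data except the $\mu_{jk}$, and computes OPT using *queries*. A query consists of a set $J$ and an arbitrary linear program in $(x,y)$. An oracle adds the condition $x\in K_J$ and returns some optimal solution, or reports infeasibility or unboundedness. Computation between queries is unrestricted.

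## 2 Known complexity results

The problem with one pool is strongly NP-hard [1]. It is polynomially solvable for fixed $q$ [1], for fixed $n$ [7], and for fixed $m$ [4, 9]. See [8] for other networks.

Aronov et al. [3] prove that, for fixed $d$, any $n$ polyhedra in $\mathbb R^d$ with $N$ facets in total induce a subdivision with $O(n^{\lceil d/2\rceil}N^{\lfloor d/2\rfloor})$ faces. Applied to the pool compositions, this lowers the degree in $q$ of the number of relevant sets $J$ to $\lfloor(m-1)/2\rfloor$, which still grows with $m$. To our knowledge, the best bound free of $q$ has been $2^n$, even for fixed $m\ge 5$.

| Measure | Bound | Conditions | Reference |
|---|---|---|---|
| linear programs | at most $2^n$ | | [7] |
| linear programs | at most $\sum_{i<m}\binom qin^i$ | | [4] |
| queries | at least $2^{\Omega(\sqrt{mn\log(2n/m)})}$ | LP-algorithms, $m\ge5$, $n\ge c_0m$ | Theorem 1 |
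| time | not $f(m)\,2^{o(\sqrt m)\sqrt{n\log n}}L^{O(1)}$ | FPT ≠ W[1], computable bounds | Theorem 2 |
| queries | at most $2^{O(\sqrt{mn\log(2n/m)})}\beta^{O(1)}$ | $m\le n$ | Theorem 3 |
| time | at most $2^{O(\sqrt{mn\log(2n/m)})}L^{O(1)}$ | $m\le n$ | Theorem 3 |

We build on three classical ideas. Lemma 1 is a variant of the constructions of parametric linear programs with many breakpoints [2, 13]. Lemma 4 is the standard lexicographic form of Helly's theorem [11, Section 8.1]. Our algorithm approximates a convex function by chords, as in [5].

## 3 Lower bounds for the pooling problem with one pool

We encode words by pool compositions. Each word has its own set of outputs, whose total capacity is exactly the flow of that word. A blend of several words may reach more outputs, but it costs more than they pay.

Fix positive integers $h,\rho,D$ and a power of two $b\ge2$. Put $B=b^D$, $r=h\rho$ and $\delta=1/(64B^2)$. A *word* is a vector $\sigma\in\{0,\dots,B-1\}^r$. Its letters have base-$b$ digits $\sigma_{is}$, so that $\sigma_i=\sum_{s\in[D]}b^{s-1}\sigma_{is}$. The positions are split into consecutive *blocks* $P_1,\dots,P_h$ of size $\rho$. Note that

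$$2\sum_{k>i}\delta^k\sigma_k\le \frac{\delta^i}{16B}\qquad(0\le i\le r).\tag{1}$$

For $i\in[r]$ and $l\in[h]$ let

$$Z_{il}(\sigma)=\sigma_i\Big(\sum_{k\in P_l,\,k<i}\delta^k\sigma_k+\sum_{k\in P_l,\,k\le i}\delta^k\sigma_k\Big).$$

This is a multiple of $\delta^{l\rho}$ and is at most $\delta^{(l-1)\rho}/16$. So it is described by $\rho\log(1/\delta)$ binary digits.

A *feature* is one of the following functions of a word:

- a *digit* $\sigma_{is}$, with values $0,\dots,b-1$ and depth $i$;
- a *bit*, that is, one of these binary digits of $Z_{il}$, with values $0,1$ and depth $i$;
- a *test*, with values $0,1$ and depth $r$.

There are $e$ tests, to be chosen later, each depending on at most two blocks. Let $f(\sigma)$ be their sum. A feature of depth $i$ depends only on $\sigma_1,\dots,\sigma_i$.

We create an output $(g,v)$ for every feature $g$ and every listed value $v$, whether or not $g$ attains it. Thus

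$$n=rDb+2r^2\log(1/\delta)+2e\le rDb+16r^2\log B+2e.\tag{2}$$

Let $J_\sigma$ be the set of all outputs $(g,g(\sigma))$.

Order the features by depth, with the digits first within each depth. Let $\varepsilon$ be the largest power of two not exceeding $\delta^{2r}/(256nD)$. Assign the values $1,\varepsilon,\varepsilon^2,\dots$, in this order, to

$$\kappa_1,\ (M_g)_{g\text{ of depth }1},\ a_1,\ \kappa_2,\ (M_g)_{g\text{ of depth }2},\ a_2,\ \dots,\ a_r .$$

Define

$$\tau_l(\sigma)=\sum_{i\in P_l}a_i\sigma_i,\qquad \gamma_l(\sigma)=\sum_{i\in P_l}a_iZ_{il}(\sigma),\qquad \theta_l(\sigma)=2\sum_{i\in P_l}\delta^i\sigma_i,$$

and $\theta(\sigma)=\sum_l\theta_l(\sigma)$.

Let $d=2h(D+1)$. A point $z\in\mathbb R^d$ has coordinates $\xi_l,\zeta_l,\alpha_{ls},\alpha'_{ls}$ for $l\in[h]$, $s\in[D]$. We set $\xi_{h+1}=\zeta_{h+1}=0$. The point $z^\sigma\in[0,1]^d$ is given by

$$\xi_l=\tau_l(\sigma)+\xi_{l+1},\qquad \zeta_l=\gamma_l(\sigma)+\theta_l(\sigma)\xi_{l+1}+\zeta_{l+1},$$

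$$\alpha_{ls}=\sum_{i\in P_l}\delta^i\sigma_{is},\qquad \alpha'_{ls}=\sum_{i\in P_l}\delta^i\sigma_{is}^2 .$$

At this point, $\xi_1=\sum_ia_i\sigma_i$ and $\zeta_1=\sum_{i,l}a_iZ_{il}(\sigma)$. The affine functions

$$E_l^\sigma=\zeta_l-\zeta_{l+1}-\gamma_l(\sigma)-\theta_l(\sigma)\big(\xi_l-\tau_l(\sigma)\big),\qquad G_l^\sigma=\xi_l-\xi_{l+1}-\tau_l(\sigma)$$

depend on $\sigma$ only through block $l$. Every output will require

$$E_l^\sigma(z)\ge\tfrac14\delta^{l\rho}\,|G_l^\sigma(z)|\qquad\text{for all }l,\sigma.\tag{3}$$

**Lemma 1.**

(a) *For every word $w$, the point $z^w$ satisfies (3). If the first difference between $w$ and $\sigma$ within block $l$ is at position $i$, then $E_l^\sigma(z^w)\ge a_i\delta^i/2$.*

(b) *Let $E^\sigma(z)$ be the value of $\zeta_1-\theta(\sigma)\xi_1$ at $z$ minus its value at $z^\sigma$. If $z$ satisfies (3), then $E^\sigma(z)\ge\frac12\sum_lE_l^\sigma(z)\ge0$.*

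*Proof.* (a) If the words agree on block $l$, both sides of (3) vanish. Otherwise let $\Delta=w_i-\sigma_i\neq0$. We have

$$E_l^\sigma(z^w)=\gamma_l(w)-\gamma_l(\sigma)-\theta_l(\sigma)\big(\tau_l(w)-\tau_l(\sigma)\big)+\big(\theta_l(w)-\theta_l(\sigma)\big)\sum_{k>l\rho}a_kw_k .$$

Regard this as a linear form in $a_1,\dots,a_r$. The coefficient of $a_k$ is zero for $k<i$. For $k>i$ it has absolute value at most one, by (1). For $k=i$ it is

$$\delta^i\Delta^2-2\Delta\sum_{k\in P_l,\,k>i}\delta^k\sigma_k\ \ge\ \tfrac{15}{16}|\Delta|\delta^i .$$

Since $\sum_{k>i}a_k\le2\varepsilon a_i$, we get $E_l^\sigma(z^w)\ge|\Delta|a_i\delta^i/2$ and $|G_l^\sigma(z^w)|\le2|\Delta|a_i$. Both claims follow.

(b) We have the identity

$$E^\sigma=\sum_l\Big(E_l^\sigma-G_l^\sigma\sum_{l'>l}\theta_{l'}(\sigma)\Big),$$

because both sides vanish at $z^\sigma$ and have the same linear part. By (1), the inner sum is at most $\delta^{l\rho}/16$. Now apply (3). ∎

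The remaining coordinates are used to read digits. For $i\in P_l$ and $s\in[D]$ put

$$H_{is}^\sigma=\delta^{-i}\Big(\alpha'_{ls}-2\sigma_{is}\alpha_{ls}-\sum_{k\in P_l,\,k\le i}\delta^k\big(\sigma_{ks}^2-2\sigma_{is}\sigma_{ks}\big)\Big).$$

Any two digit values satisfy $|v^2-2vv'|\le b^2$, and $2\delta b^2\le1/(32D)$. Hence $|H_{is}^\sigma(z^w)|\le\delta^{-r}/D$ for every word $w$. If $w$ and $\sigma$ agree on the positions of $P_l$ before $i$, then

$$\big|H_{is}^\sigma(z^w)-(w_{is}-\sigma_{is})^2\big|\le\frac1{32D}.\tag{4}$$

For a feature $g$ of depth $i$, let $\mathcal B_g$ consist of the block containing $i$ and the blocks on which $g$ depends. Then $|\mathcal B_g|\le3$. Write $\sigma|i=(\sigma_1,\dots,\sigma_{i-1},0,\dots,0)$ and

$$F_g^\sigma=\kappa_i^{-1}\sum_{l\in\mathcal B_g}E_l^{\sigma|i}.$$

If $g$ is the digit $\sigma_{is}$, output $(g,v)$ requires

$$H_{is}^\sigma\le\tfrac1{16D}+F_g^\sigma\quad\text{for all $\sigma$ with }\sigma_{is}=v,\tag{5}$$

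$$H_{is}^\sigma\ge\tfrac12-F_g^\sigma\quad\text{for all $\sigma$ with }\sigma_{is}\ne v.\tag{6}$$

If $g$ is a bit or a test of depth $i$, output $(g,v)$ requires

$$\sum_{s}H_{is}^\sigma\ge\tfrac12-F_g^\sigma\quad\text{for all $\sigma$ with }g(\sigma)\ne v.\tag{7}$$

**Lemma 2.** *The point $z^w$ meets the requirements of every output in $J_w$. Moreover, it satisfies the inequality in (7) whenever $w$ and $\sigma$ differ at some position $k\le i$ in a block of $\mathcal B_g$.*

*Proof.* Suppose the words differ at a position $k<i$ in a block of $\mathcal B_g$. Lemma 1(a) gives

$$F_g^\sigma(z^w)\ge \frac{a_{i-1}\delta^r}{2\kappa_i}=\frac{\delta^r}{2\varepsilon}\ge2\delta^{-r},$$

so the inequalities (5)–(7) for $\sigma$ all hold.

Otherwise (4) applies, and $F_g^\sigma(z^w)\ge0$. This gives (5) and (6) for $v=w_{is}$. It gives (7) when $w_i\ne\sigma_i$, which is forced if $g(\sigma)\ne g(w)$. ∎

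We now turn this into a pooling instance with $m=d+1$ inputs. Let $M=\sum_gM_g$. We describe the input flows by a scalar $z_0$ and a point $z$:

- the first input carries $z_0M/d$;
- for each coordinate of $z$ other than $\xi_1$, one input carries $z_0M/d$ times that coordinate;
- the last input brings the total flow to $z_0(M+\xi_1)$.

Then $x$ is an invertible linear function of $(z_0,z_0z)$. The first input has capacity $M/d$, which means $z_0\le1$. The other inputs and the pool have capacity one, which is never attained. The first input has cost $-d/M$, the input for $\zeta_1$ has cost $d/M$, and the rest are free. So $c(x)=z_0(\zeta_1-1)$.

After multiplication by $z_0$, each linear inequality in (3) and (5)–(7) takes the form $\sum_i\lambda_{ik}x_i\le0$. We make it a quality $k$. Outputs that require it get $\mu_{jk}=0$, and the others get the vacuous bound $\max_i\lambda_{ik}$. Each inequality depends on at most three blocks of $\sigma$, so

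$$q\le(n+2h)B^{3\rho}.$$

The outputs have the following capacities and revenues.

| Output $j=(g,v)$ | $C_j$ | $p_jC_j$ |
|---|---|---|
| $g$ is the digit $\sigma_{is}$ | $M_g+a_ib^{s-1}v$ | $2M_g$ |
| $g$ is the bit of $Z_{il}$ with place value $2^{-k}$ | $M_g$ | $2M_g+a_i2^{-k}v$ |
| $g$ is a test | $M_g$ | $2M_g+a_rv$ |

All numbers have length $n^{O(1)}$. Given tables for the tests, the instance can be written down in time polynomial in $n$ and $B^\rho$.

At $z^\sigma$ we have $T(J_\sigma)=M+\xi_1$ and $W(J_\sigma)=2M+\zeta_1+a_rf(\sigma)$. Take $z_0=1$ and $z=z^\sigma$, and fill the outputs in $J_\sigma$. The input flows are nonnegative because $z^\sigma\in[0,1]^d$. By Lemma 2, this solution is feasible. Its profit is $V+a_rf(\sigma)$, where $V=1+2M$.

**Lemma 3.** *Every feasible solution with profit at least $V$ has support $J_\sigma$ for some word $\sigma$, and profit at most $V+a_rf(\sigma)$. Hence $\mathrm{OPT}=V+a_r\max_\sigma f(\sigma)$.*

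*Proof.* The revenue is at most $3n\varepsilon$ and $-c(x)\le z_0$, so $z_0\ge1/2$. Thus $z$ is defined, the support $J$ is nonempty, and $z$ satisfies (3).

For any word $\sigma$ and output $j=(g,v)$, put $\omega_j^\sigma=(p_j-\theta(\sigma))C_j$. This lies in $[M_g,3M_g]$. By flow conservation, the profit equals

$$\sum_j\big(p_j-\theta(\sigma)\big)y_j+z_0\big(1+\theta(\sigma)(M+\xi_1)-\zeta_1\big).$$

The last bracket is nonnegative at $z^\sigma$, and at $z$ it is smaller by $E^\sigma(z)\ge0$. Comparison with the solution for $\sigma$ therefore gives

$$V\le\text{profit}\le V+a_rf(\sigma)+\omega^\sigma(J)-\omega^\sigma(J_\sigma)-\tfrac12E^\sigma(z).\tag{8}$$

Suppose $J$ and $J_\sigma$ contain the same outputs for all features preceding $g$. Since $a_rf(\sigma)\le n\varepsilon M_g$, inequality (8) has two consequences.

- (A) $J$ contains an output of $g$. Otherwise the right side is at most $V+4n\varepsilon M_g-M_g<V$.
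- (B) $E^\sigma(z)\le8nM_g$.

We choose the letters inductively. Suppose $J_\sigma$ agrees with $J$ on all features of depth less than $i$ whenever $\sigma$ begins with the chosen letters $\sigma_1,\dots,\sigma_{i-1}$. Apply (B) to $\sigma|i$ and the first feature of depth $i$, for which $M_g=\varepsilon\kappa_i$. By Lemma 1(b),

$$F_g^\sigma(z)\le16n\varepsilon\le\tfrac1{16D}$$

for all these words and all features $g$ of depth $i$.

Go through the digits $g=\sigma_{is}$ in order. By (A), $J$ contains some $(g,v)$, and we choose $\sigma_{is}=v$. Then (5) gives $H_{is}^\sigma(z)\le1/(8D)$. This violates (6) for every other output of $g$, so none of those lies in $J$.

Now $\sigma_i$ is chosen, and $\sum_sH_{is}^\sigma(z)\le1/8$. For each remaining feature $g$ of depth $i$, condition (7) excludes $(g,v)$ for $v\ne g(\sigma)$. Applying (A) to these features in order shows that $(g,g(\sigma))\in J$.

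After $r$ steps we have $J=J_\sigma$, and (8) bounds the profit. ∎

**Theorem 1.** *There are constants $c_0,c_1>0$ with the following property. Let $m\ge5$, $n\ge c_0m$ and $\Gamma=2^{c_1\sqrt{mn\log(2n/m)}}$. There is an instance with one pool, $m$ inputs, $n$ outputs and numbers of length $n^{O(1)}$ such that*

(a) *it has at least $\Gamma$ optimal solutions, no two of which are feasible for the same $\mathrm{LP}(J)$;*

(b) *every LP-algorithm makes at least $\Gamma$ queries on it.*

*Proof.* Take $h=1$, $D=\lfloor(m-3)/2\rfloor\ge m/6$, $b=\rho=r$, and a single test $g$ that is identically zero. By (2) there are at most $18Dr^2\log r$ outputs. Let $r\ge2$ be the largest power of two for which this is at most $n$. Pad the instance with inputs and outputs of capacity zero. Since $r^2\log r=\Theta(n/m)$, the number of words is $2^N$ with

$$N=rD\log r=\Theta\big(\sqrt{mn\log(2n/m)}\big).$$

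(a) By Lemma 3, every word gives an optimal solution. If two of them were feasible for the same $\mathrm{LP}(J)$, their midpoint would be optimal. Its support would be $J_\sigma\cup J_w$, contrary to Lemma 3.

(b) Output $(g,1)$ has one inequality (7) for each word. Let $\mathcal I_w$ be the instance in which the inequality for $w$ is made vacuous by raising its bound $\mu_{jk}$. By Lemma 2, $z^w$ then meets all requirements of $(g,1)$. Using that output in place of $(g,0)$ gives profit $V+a_r$, whereas the original optimum is $V$.

Run the algorithm on the original instance. Each query has $m+n$ variables, so optimality or infeasibility is certified by at most $m+n+1$ constraints. The answer remains valid if any other constraint is removed. Each answer is therefore valid for all but at most $m+n+1$ of the instances $\mathcal I_w$.

A correct algorithm must rule out every $\mathcal I_w$, so it makes at least $2^N/(m+n+1)$ queries. This is at least $\Gamma$ for suitable constants. ∎

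**Remark 1.** For $b=2$ the coordinates $\alpha_{ls}$ and $\alpha'_{ls}$ agree at all points $z^\sigma$ and can be identified. With $h=D=1$, the same proof gives the bound $2^{\Omega(\sqrt n)}$ for four inputs.

The instance in Theorem 1 has more than $\Gamma$ qualities, so the theorem is not a lower bound on time in terms of $L$. For that we use several blocks. The next result covers algorithms that read the data directly, such as that of [4]. For other running-time bounds derived from FPT ≠ W[1], see [12].

**Theorem 2.** *Assume FPT ≠ W[1]. Let $f_1,f_2$ be computable positive functions, with $f_2$ nondecreasing and unbounded. No algorithm solves the pooling problem with one pool and $m\le n$ in time*

$$f_1(m)\cdot2^{\sqrt{mn\log n}/f_2(m)}\cdot L^{O(1)} .$$

*In particular, none runs in time $n^{f_1(m)}L^{O(1)}$.*

*Proof.* Deciding whether a graph with $N$ vertices has a clique of size $h$ is W[1]-complete [6]. Compute $D$ with $f_2(D)\ge37h^{3/2}$. We may assume that $N$ exceeds any given computable function of $h$, since otherwise exhaustive search suffices.

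Let $\Lambda=\log N$. Choose a power of two $b$ with $\sqrt\Lambda\le b<2\sqrt\Lambda$, and put $\rho=\lceil\Lambda/\log B\rceil$. For large $N$ we have $B\le N$, and hence $N\le B^\rho\le N^2$.

Map the possible contents of a block onto the vertices. For each pair of blocks, take the test that equals one when the two vertices are adjacent. By Lemma 3, the graph has an $h$-clique exactly when $\mathrm{OPT}=V+a_r\binom h2$.

For large $N$, (2) gives

$$m\le5hD\le n\le\frac{130h^2\Lambda^2}{D\log\Lambda}\le\Lambda^2 .$$

So the instance is built in time $N^{O(1)}$, and

$$\sqrt{mn\log n}\le37h^{3/2}\Lambda\le f_2(m)\Lambda.$$

The supposed algorithm would solve it in time $f_1(m)N^{O(1)}$, where $m$ depends only on $h$. This implies FPT = W[1].

For the last claim, $n^{f_1(m)}$ is at most a computable function of $m$ times $2^{\sqrt{n\log n}}$. Take $f_2(m)=\lfloor\sqrt m\rfloor$. ∎

## 4 A matching algorithm

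Notation local to Section 3 is no longer in force. Let $m\le n$ and $\nu=\sum_{i\le m}\binom ni$, so that $\nu\le\min\{2^n,(3n/m)^m\}$. To *guess* means to try all possibilities. The algorithm returns the best solution of all the programs $\mathrm{LP}(J)$ that it solves, so wrong guesses do no harm.

We write poly for a quantity bounded by a fixed polynomial in $n+\beta$. A linear program with at most $m+n$ variables and coefficients of length poly has vertices of length poly, whatever the number of constraints. A positive number of that length can be guessed, to within a factor two, among poly powers of two. We also fix $\eta=2^{-\mathrm{poly}}$ such that distinct values $\mathrm{val}(J)$ differ by at least $\eta$.

The *least minimizer* of a list of linear functions is found by minimizing them in turn, followed by $x_1,\dots,x_m$.

**Lemma 4.** *Let $Q$ be a polyhedron and $z$ the least minimizer of a list on $K_J\cap Q$. Then $z$ is its least minimizer on $K_{J'}\cap Q$ for some $J'\subseteq J$ with $|J'|\le m$. So $z$ can be guessed among $\nu$ points without knowing $J$.*

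*Proof.* The points of $X\cap Q$ that lexicographically precede $z$ form a convex set $Y$ disjoint from $K_J$. By Helly's theorem, some subfamily of at most $m+1$ of the sets $Y$ and $K_j$, $j\in J$, has empty intersection. It includes $Y$, since $z\in K_J$. ∎

Fix an optimal solution $(x^*,y^*)$ with support $J^*$, and put $t^*=t(x^*)$. We may assume $J^*\neq\emptyset$, since otherwise $\mathrm{OPT}=\mathrm{val}(\emptyset)$.

**Remark 2.** Suppose $u_i\ge U$ for all $i$. Guess the least minimizer $z$ of $c$ on $K_{J^*}\cap\{t=U\}$. The point $(t^*/U)z$ is at least as cheap as $x^*$, so $\mathrm{val}(\{j:z\in K_j\})=\mathrm{OPT}$. Thus $\nu n^{O(1)}$ queries suffice, and the capacity of the first input in Section 3 is essential.

For $J\subseteq[n]$ let

$$\varphi_J(s)=\min\{c(x):x\in K_J,\ t(x)=s\}.$$

This function is convex and piecewise linear, and equals $+\infty$ outside an interval. We have $c(x^*)=\varphi_{J^*}(t^*)$. Let $\theta$ be the right derivative of $\varphi_{J^*}$ at $t^*$, and let $p=\min_{j\in J^*}p_j$.

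**Lemma 5.** *If $\theta\ge p$, then $\nu^2\,\mathrm{poly}$ queries suffice to find an optimal solution.*

*Proof.* Reducing the flow to the output with price $p$ cannot increase the profit, so the left derivative at $t^*$ is at most $p$. Hence $x^*$ minimizes $c-pt$ on $K_{J^*}$.

Guess $p$ and the least minimizers $z^-,z^+$ of $(c-pt,\,t)$ and $(c-pt,\,-t)$ on $K_{J^*}$. The segment between them contains a point with the same flow and cost as $x^*$. So $\{j:z^-,z^+\in K_j\}\supseteq J^*$ has value OPT. ∎

From now on assume $\theta<p$. Then every output in $J^*$ is full, as otherwise more flow would be profitable. Thus $t^*=T(J^*)$ and $\mathrm{OPT}=W(J^*)-c(x^*)$. We make the following guesses, with $\nu^2\,\mathrm{poly}$ possibilities in all.

1. The price $p$ and a power of two $g$ with $g<p-\theta\le2g$. Put $p'=p-g$.
2. The least minimizer $z$ of $c-p't$ on $K_{J^*}$. Since $\theta<p'$, the number $R=t(z)-t^*$ is positive. Also $c(z)\le c(x^*)+p'R$.
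3. A power of two $R'$ with $R\le R'<2R$.
4. A set $J_0\subseteq J^*$ of size at most $m$ such that $c-\theta t$ has the same minimum on $K_{J_0}$ as on $K_{J^*}$. Put $\varphi=\varphi_{J_0}$. Then $\varphi(t^*)=c(x^*)$, and $t^*$ minimizes $\varphi(s)-\theta s$.
5. An interval $[\theta^-,\theta^+]$ containing $\theta$, among the $32n$ equal parts of $[p'-g,p']$.

Take the interval from the smallest minimizer of $\varphi(s)-\theta^-s$ to the largest minimizer of $\varphi(s)-\theta^+s$. Let $I_0$ be its intersection with $[t(z)-R',t(z)]$. Then $t^*\in I_0$, and all slopes of $\varphi$ within $I_0$ lie in $[\theta^-,\theta^+]$.

Let $A=\{j:p_j\ge p,\ z\in K_j\}$, which contains $J^*$. Give $j\in A$ the *weight* $\omega_j=(p_j-p')C_j$.

For a closed interval $I\subseteq I_0$, let $\ell_I$ be the affine function that agrees with $\varphi$ at its ends. Let $\theta_I$ be its slope, taken to be $\theta^-$ if $I$ is a point. Put $e_I=\max_I(\ell_I-\varphi)$. This error does not increase when $I$ shrinks. For $j\in A$ we have

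$$e_I\le\frac{g|I|}{32n},\qquad C_j\le\frac{\omega_j}{g},\qquad 0\le(p_j-\theta_I)C_j\le2\omega_j .\tag{9}$$

Let $Q_I=\{x:\ t(x)\in I,\ c(x)\le\ell_I(t(x))\}$. A *candidate* for $I$ is a set $\{j\in A:z^-,z^+\in K_j\}$, where $z^-$ and $z^+$ are the least minimizers of $t$ on $K_{J'}\cap Q_I$ and of $-t$ on $K_{J''}\cap Q_I$, for some $J',J''$ of size at most $m$. There are at most $\nu^2$ candidates. Let $v_I$ be their largest value $\mathrm{val}(S)$, and put

$$\Psi_I(S)=W(S)-\ell_I(T(S)).$$

**Lemma 6.** *If $t^*\in I$, there is a candidate $S_I\supseteq J^*$ with $\omega(S_I\setminus J^*)\le e_I$. Moreover,*

$$v_I\ge\mathrm{OPT}-e_I,\qquad|\Psi_I(J^*)-v_I|\le e_I,\qquad|\Psi_I(S_I)-v_I|\le3e_I .$$

*Proof.* The set $K_{J^*}\cap Q_I$ contains $x^*$. By Lemma 4, the least minimizers $z^-,z^+$ on this set define a candidate $S=S_I\supseteq J^*$. Their segment contains a point $x'\in K_S$ with $t(x')=t^*$ and

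$$c(x')\le\ell_I(t^*)\le c(x^*)+e_I.$$

So $v_I\ge\mathrm{OPT}-e_I$.

For $0\le\Delta\le R$, the point $x'+(\Delta/R)(z-x')$ lies in $K_S$. It has flow $t^*+\Delta$ and cost at most $c(x^*)+e_I+p'\Delta$. Send the extra flow to $S\setminus J^*$.

If $T(S\setminus J^*)\ge R$, then $\Delta=R$ gives profit at least $\mathrm{OPT}+gR-e_I$. This exceeds OPT by (9), since $|I|<2R$. So we can take $\Delta=T(S\setminus J^*)$ and obtain profit at least $\mathrm{OPT}+\omega(S\setminus J^*)-e_I$. This proves the bound on the weight.

Finally, $\Psi_I(J^*)$ and $v_I$ both lie in $[\mathrm{OPT}-e_I,\mathrm{OPT}]$, and $0\le\Psi_I(S)-\Psi_I(J^*)\le2e_I$ by (9). ∎

We search for $t^*$ by shrinking an interval $I$. We also keep a set $F\subseteq A$ of *decided* outputs and a guess $G$ for $J^*\cap F$. Both are initially empty. One step is as follows.

1. Solve $\mathrm{LP}(S)$ for all candidates $S$. Stop if $e_I<\eta$.
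2. Call a candidate *admissible* if $S\cap F=G$ and $|\Psi_I(S)-v_I|\le3e_I$. Stop if there is none.
3. If the values $T(S)$ of the admissible candidates differ by at most $|I|/8$, pick any admissible $S$. Otherwise *branch*: guess an admissible $S$, and set $F=\{j\in A:\omega_j>e_I\}$ and $G=S\cap F$.
4. Replace $I$ by $I\cap[T(S)-|I|/4,\ T(S)+|I|/4]$. Stop if this is empty.

Each step at least halves $|I|$, so by (9) the search ends after poly steps. A common denominator of the endpoints and capacities grows by a factor of at most four per step. Hence all numbers keep length poly.

Suppose the first interval contains $t^*$. The *correct path* guesses $S_I$ at every branching. By induction it maintains $t^*\in I$ and $G=J^*\cap F$. Indeed, all decided outputs have weight above $e_I$, so $S_I$ is admissible by Lemma 6. Also $|T(S_I)-t^*|\le e_I/g\le|I|/32$, so step 4 retains $t^*$ in both cases. The correct path therefore ends with $e_I<\eta$, and then $v_I=\mathrm{OPT}$.

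Fix $k\ge1$, and call a branching *sparse* if it adds at most $k$ outputs to $F$. A path has at most $n/k$ other branchings. The key point is that a sparse branching reveals the slope $\theta_I$ through only $k$ outputs. This lets us locate $I$ without knowing the path to it.

**Lemma 7.** *With $3^k\,\mathrm{poly}$ queries one can compute a set $\mathcal T$ of $3^k\,\mathrm{poly}$ numbers, each of length poly, such that the interval of every sparse branching on every correct path meets $\mathcal T$.*

*Proof.* Sort $A$ by weight, and extend $T$ and $W$ linearly to vectors. Consider all slopes

$$\theta'=W(\chi)/T(\chi)+ib,$$

where

- $\chi\in\{0,\pm1\}^A$ is supported on at most $k$ consecutive outputs and $T(\chi)\ne0$;
- $b$ is a power of two in $[\eta/(2R'),\,g]$;
- $i$ is an integer with $|i|\le400n$.

For each of them, put the smallest minimizer of $\varphi(s)-\theta's$ into $\mathcal T$.

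At a sparse branching, some admissible $S$ has $|T(S)-t^*|>|I|/16$. Let $\chi$ be $\mathbf 1_S-\mathbf 1_{J^*}$ restricted to the newly decided outputs, which are consecutive. The sets $S$ and $J^*$ agree on the previously decided outputs, and all outputs that remain undecided have weight at most $e_I$. By (9) and Lemma 6,

$$|T(\chi)|\ge\frac{|I|}{16}-\frac{ne_I}{g}\ge\frac{|I|}{32},$$

$$|W(\chi)-\theta_IT(\chi)|\le|\Psi_I(S)-\Psi_I(J^*)|+2ne_I\le6ne_I .$$

So $W(\chi)/T(\chi)$ is within $192ne_I/|I|$ of $\theta_I$.

Choose $b$ with $b\le e_I/|I|<2b$. It lies in the stated range because $e_I\ge\eta$. For a suitable $i$ we then have $|\theta'-\theta_I|<e_I/|I|$. Consequently $\varphi(s)-\theta's$ is smaller at a point of $I$ where $\ell_I-\varphi=e_I$ than at either end of $I$. By convexity, all its minimizers lie in $I$. ∎

**Theorem 3.** *For $m\le n$, an LP-algorithm solves the pooling problem with one pool using*

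$$2^{O(\sqrt{mn\log(2n/m)})}\,\beta^{O(1)}$$

*queries, whatever the number of qualities. The problem can be solved in time $2^{O(\sqrt{mn\log(2n/m)})}L^{O(1)}$. All implied constants are absolute.*

*Proof.* Solve $\mathrm{LP}(\emptyset)$ and run the procedure of Lemma 5. Then make guesses 1–5 and compute $\mathcal T$. Start the search from every nonempty interval

$$I_0\cap[s-a,\ s+a],\qquad s\in\mathcal T\cup\{t(z)\},$$

where $a$ runs through $R',R'/2,\dots$ down to the first value at most $\eta/(2g)$. Abandon any path with more than $2+n/k$ branchings.

We show that some correct path survives. The interval $I_0$ is itself a starting interval. Among the starting intervals containing $t^*$, choose one with the smallest $a$. If $a$ is the last value, then $e_I<\eta$ at once.

Otherwise, $|I|\le a/2$ from the third step of the correct path onwards. Suppose such a step were a sparse branching. By Lemma 7, some $s\in\mathcal T$ would lie within $a/2$ of $t^*$, contrary to the choice of $a$. So the correct path has at most $2+n/k$ branchings, and it finds an optimal solution.

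There are $\nu^2\,\mathrm{poly}$ initial guesses, $3^k\,\mathrm{poly}$ starting intervals for each, and at most $\nu^{2(2+n/k)}$ paths from each interval. A path uses $\nu^2\,\mathrm{poly}$ queries. The total is

$$3^k\,\nu^{8+2n/k}\,\mathrm{poly}.$$

Take $k=\lceil\sqrt{n\log\nu}\,\rceil$ and use $\log\nu\le\min\{n,\ m\log(3n/m)\}$. Each query is a linear program of size $L^{O(1)}$, which gives the time bound. ∎

## 5 Remaining open problems

1. For four inputs and numbers of polynomial length, the number of queries lies between $2^{\Omega(\sqrt n)}$ and $2^{O(\sqrt{n\log n})}$. What is the correct order of the exponent?
2. Can the factor $\beta^{O(1)}$ be removed from Theorem 3?
3. Unless FPT = W[1], a running time that is polynomial in $n$ for each fixed $m$ cannot have bounded degree in $L$ (Theorem 2). How fast must that degree grow with $m$?
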